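# A Constant-Factor Approximation for Matched Designs with Any Number of Groups and Any Matching Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observational study with several comparison groups is built by selecting matched blocks from pools of unequal size, often with several controls from each pool. Minimizing the total covariate distance within blocks is NP-hard, and the guarantee for the known two-step construction deteriorates as controls or groups are added. We show that this deterioration can be avoided. If the distance is a metric and no fine balance constraints are imposed, a randomized polynomial-time algorithm finds a design whose total distance is at most an absolute constant times the minimum. The constant does not depend on the number of groups, the pool sizes, the matching ratios or the metric. The proof rests on a rounding theorem. Fractional masses on a graph can be rounded to integers, without bias, so that the expected cost of transport to every integer configuration grows by at most a constant factor, plus an arbitrarily small additive error. The constant is large, so the contribution is theoretical.

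Keywords: Approximation algorithm; matching; multiple control groups; observational study; optimal transport; randomized rounding.

## 1 The need for a guarantee that survives added groups and added controls

### 1.1 Designs with known guarantees

With one treated group and one control group, minimum distance matching is a network flow problem; see Rosenbaum (1989). With three groups it is NP-hard. When the groups have equal sizes and everyone is matched, Crama and Spieksma (1992) obtain a total distance at most $4/3$ times the minimum, and Bandelt, Crama and Spieksma (1994) obtain $2-2/G$ for $G$ groups. These methods match every group to one of the groups. That is safe because no one has to be selected.

Karmakar, Small and Rosenbaum (2019) treat the situation that arises in practice. The pools are unequal, and each treated unit receives $\rho$ controls from one pool and $\kappa$ from another. Their algorithm, which also provides near-fine balance, has ratio $1+\max(\rho,\kappa)$, and they remark that the bound worsens with further groups. This leaves open whether the loss belongs to the problem or to the method.

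### 1.2 Related problems with a single pool

Forming sets of $\rho$ similar units resembles equal-size clustering and capacitated $k$-median. The best published polynomial-time ratio known to us for those problems is $O(\log k)$, from the tree embeddings of Fakcharoenphol, Rao and Talwar (2004); see Adamczyk et al. (2019) and Bandyapadhyay et al. (2021). Constant ratios are available if capacities or the number of centers may be exceeded; see Dai and Li (2026). A matched design has a further difficulty, because many pools must agree about where the blocks are located.

In §3 we obtain a constant ratio for metric distances without fine balance, respecting the block sizes and the number of blocks exactly. The algorithm uses a rounding theorem that is proved in §§4–6.

Several ideas in that proof are borrowed. Lemma 1 is a discrete Lipschitz truncation (Acerbi and Fusco 1984), with potentials like those of Raghvendra (2016). Section 4 adapts the moats of Goemans and Williamson (1995), the ball construction of Jerrard (1999), and the budgeted clustering of Bateni, Hajiaghayi and Marx (2011). The sparse choice of scales in §5 is modeled on $K$-divisibility (Brudnyi and Krugljak 1991). Section 6 uses the random pivots of Ailon, Charikar and Newman (2008) and the preference for heavy balls of Mettu and Plaxton (2003). Standard facts about flows and matchings are used freely; see Schrijver (2003).

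## 2 Motivating example: controls that are close to the treated unit but far from each other

Take one covariate, one treated unit at $0$, and $\rho=\kappa$. The first control pool has $\rho$ units at $-1$ and $\rho$ units at $1+\epsilon$. The second pool has all of its units at $1+\epsilon$.

The two-step algorithm begins by choosing the units at $-1$, and its total distance is about $2\rho+2\rho^2$. Taking all controls at $1+\epsilon$ costs about $2\rho$. So the ratio $1+\rho$ is approached even without balance constraints. To do better, an algorithm must decide where the blocks are centered while looking at all pools together.

## 3 Problem, algorithm, and guarantee

### 3.1 Matching structure and distance

There are $G\ge2$ disjoint groups, with $N_g$ units in group $g$ and $N$ units in all. A rational distance $d$ is defined for all pairs of units. It is symmetric and satisfies the triangle inequality, although distinct units may be at distance zero.

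Integers $n\ge 1$ and $\rho_g\ge1$ are given, with $n\rho_g\le N_g$. A *design* consists of $n$ disjoint blocks, each containing exactly $\rho_g$ units from group $g$. Its *total distance* is the sum of $d$ over all pairs of units that share a block and belong to different groups. The problem of Karmakar et al. with one balance category has $G=3$, block composition $(1,\rho,\kappa)$ and $n=N_1$.

**Proposition 1.** *There is an absolute constant $C$ and a randomized polynomial-time algorithm that, with probability at least $1-2^{-N}$, returns a design whose total distance is at most $C$ times the minimum.*

### 3.2 Transport and rounding

Let $X$ be a connected graph whose edges have length one. Vectors are indexed by vertices. For a flow $h$, write $\partial h$ for outflow minus inflow and $|h|$ for the total absolute flow on the edges. If $\sum_x z_x\ge0$, put
$$D(z)=\min\{|h|: z=\sigma+\partial h,\ \sigma\ge0\}=\max\{-\phi\cdot z:\ \phi\ge0,\ \phi\text{ is 1-Lipschitz}\}.$$
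This is the cost of meeting the demands in $z$ from its supplies, when unused supply $\sigma$ costs nothing.

**Proposition 2.** *There is an absolute constant $C_0$ with the following property. Let $y$ be a rational vector with integer sum, and let $\varepsilon>0$. In time polynomial in the size of $X$, the encoding length of $y$ and $1/\varepsilon$, one can sample an integer vector $Y$ such that $Y_x\in\{\lfloor y_x\rfloor,\lceil y_x\rceil\}$, $\sum Y_x=\sum y_x$, $EY=y$, and*
$$E\,D(Y+Q)\le C_0\,D(y+Q)+\varepsilon$$
*for every integer vector $Q$ with $\sum(y_x+Q_x)\ge0$.*

The distribution of $Y$ does not depend on $Q$. This is what allows one rounding to serve all groups.

### 3.3 An approximation algorithm

First make the distances small integers. Try every value $\Delta$ for the largest distance counted in an optimal design. If $\Delta=0$, an optimal design is found by counting units at each location. Otherwise replace $d$ by the metric $\min\{\lceil N^2d/\Delta\rceil,C'N^4\}$, where $C'$ is a large constant. For the correct $\Delta$, the new optimum lies between $1$ and $2N^4$ and is at most $2N^2/\Delta$ times the old one. A design within a factor less than $C'/2$ of the new optimum therefore uses no capped distance, and it loses only a further factor $2$ in the original metric.

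Let $V$ be the set of locations. Add a remote vertex whose distance from every location equals the diameter of $V$, and form $X$ by joining each pair with a path of the appropriate length. Let $\mu_g(x)$ be the number of group $g$ units at $x$, divided by $\rho_g$. Add mass less than one at the remote vertex to make the sum of $\mu_g$ an integer. Put $\bar\rho=\sum\rho_g$ and $w_g=\rho_g(\bar\rho-\rho_g)$.

**Step 1:** For each $g$, use Proposition 2 to draw independent roundings $P_{g1},\dots,P_{gS}$ of $\mu_g$.

**Step 2:** By linear programming, find $y\ge0$, supported on $V$ and with sum $n$, that minimizes $\sum_g (w_g/S)\sum_s D(P_{gs}-y)$.

**Step 3:** Apply Proposition 2 to $-y$ and change signs, obtaining a multiset $Y$ of $n$ centers.

**Step 4:** For each $g$, assign $\rho_g$ distinct units of group $g$ to each center at minimum total distance.

### 3.4 A bound on the error of approximation

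**Proof of Proposition 1, given Proposition 2.** For a block and a vertex $c$, let
$$S(c)=\sum_g(\bar\rho-\rho_g)\sum_{u\in\text{ group }g}d(u,c),$$
where $u$ runs over the block. By the triangle inequality, the distance of the block is at most $S(c)$.

Conversely, let $\bar d_{gg'}$ be the mean distance between independently drawn members of the block from groups $g$ and $g'$. If $c$ is a uniformly chosen member, then $ES(c)=\sum_{g,g'}w_g\rho_{g'}\bar d_{gg'}/\bar\rho$. Substitute $(\bar\rho-\rho_g)\bar d_{gg}\le2\sum_{g'\ne g}\rho_{g'}\bar d_{gg'}$. The coefficient of $\rho_g\rho_{g'}\bar d_{gg'}$ for $g<g'$ is then at most $2+(\rho_g+\rho_{g'})/\bar\rho\le3$. So some center has $S(c)$ at most three times the distance of the block.

Put $F(Y)=\sum_gw_gD(\mu_g-Y)$. The remote mass is never needed, and transportation problems have integer optima. Hence Step 4 gives total distance at most $F(Y)$, and some multiset $O$ of $n$ centers has $F(O)$ at most three times the optimum.

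Proposition 2 with $Q=-O$ shows that the value in Step 2 has expectation at most $C_0F(O)+\varepsilon\sum w_g$. Proposition 2 with $Q=P_{gs}$ shows that Step 3 multiplies this by at most $C_0$ and adds $\varepsilon\sum w_g$. By convexity,
$$D(\mu_g-Y)\le S^{-1}\textstyle\sum_sD(P_{gs}-Y)+D\big(\mu_g-S^{-1}\sum_sP_{gs}\big),$$
and the last term has expectation at most $|X|\operatorname{diam}(X)/\sqrt S$. With $S$ and $1/\varepsilon$ polynomially large, $EF(Y)\le C_0^2F(O)+1$. Apply Markov's inequality and keep the best of $N$ runs. ■

## 4 Separating the integer part at one distance scale

### 4.1 Notation and thin vectors

Write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Let $B(x,r)$ be the closed ball, and let $U^r$ be the set of vertices within $r$ of $U$. For a vector, $z(U)$ is its sum over $U$. For a flow, $h(U)$ is the total absolute flow on edges touching $U$.

A *price* is a nonnegative 1-Lipschitz function $\theta$. Define
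$$\|z\|_\theta=\max\{\phi\cdot z:\ \phi\text{ is 1-Lipschitz},\ |\phi|\le\theta\}.$$
By duality, this is the least cost of eliminating $z$ when positive mass may be moved to negative mass at their distance, and mass at $x$ may be discarded at $\theta(x)$ per unit. In an optimal transport, mass moves from $x$ to $x'$ only if $d(x,x')\le\theta(x)+\theta(x')$. Integer vectors have integer optimal transports.

Let $\chi_{p,r}=(r-d(p,\cdot))_+$. Call $z$ *$\theta$-thin* if $|\phi\cdot z|\le r/36$ whenever $\phi$ is 1-Lipschitz, $|\phi|\le\min(\theta,\chi_{p,r})$ and $r\le9\theta(p)$. It suffices that $|z|(B(p,9\theta(p)))\le1/36$ for all $p$. These definitions make sense in any finite pseudometric space, and so does the next lemma.

**Lemma 1.** *Let $W$ be an integer vector and $\theta$ a price.*

*(a) There is a 2-Lipschitz $\phi$ with $0\le\phi\le\theta$ and $|\phi\cdot W|\ge\|W\|_\theta/2$ that is a sum of 4-Lipschitz functions $\phi_i$, where $0\le\phi_i\le\chi_{p_i,r_i}$, $r_i\le9\theta(p_i)$ and $\sum r_i\le4.5|\phi\cdot W|$.*

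*(b) If $z$ is $\theta$-thin, then $\|W\|_\theta\le8\|W+z\|_\theta$.*

**Proof.** After a possible change of sign, the maximum $L$ of $\phi\cdot W$ over 1-Lipschitz $\phi$ with $0\le\phi\le\theta$ is at least $\|W\|_\theta/2$. Let $\phi^*$ attain it. In the dual, each positive unit $a_i$ is either matched to a negative unit $b_i$ at cost $\ell_i=d(a_i,b_i)$ or discarded at cost $\ell_i=\theta(a_i)$, and $\sum\ell_i=L$. Unmatched negative units have $\phi^*=0$.

Let $\phi$ be the least nonnegative 2-Lipschitz function with $\phi(a_i)\ge\phi(b_i)+\ell_i$ for all $i$, reading $\phi(b_i)=0$ for a discarded unit. Since $\phi^*$ is feasible, $\phi\le\phi^*$, and hence $\phi\cdot W\ge L$.

If $\phi(x)>0$, there is a chain $x,a_1,b_1,a_2,\dots$ of distinct pairs with $\phi(x)=\ell-2g$. Here $\ell$ is the sum of their costs and $g=d(x,a_1)+d(b_1,a_2)+\cdots$. Along the same chain, $\theta(x)\ge\phi^*(x)\ge\ell-g\ge\ell/2$. So $s_x=1.5\ell$ satisfies $\phi(x)\le s_x\le3\theta(x)$, and $B(x,s_x)$ contains units $a_i$ of total cost at least $s_x/1.5$.

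Choose disjoint balls $B(p_i,s_i)$ greedily from these, largest first, and put $r_i=3s_i$. Then $\sum r_i\le4.5L$ and $\phi\le\max_i\chi_{p_i,r_i}$. With $M_0=0$ and $M_i=\max_{j\le i}\chi_{p_j,r_j}$, take $\phi_i=\min(\phi,M_i)-\min(\phi,M_{i-1})$. This proves (a).

For (b), thinness gives $|\phi\cdot z|\le4\sum r_i/36\le|\phi\cdot W|/2$. Hence $|\phi\cdot W|\le2|\phi\cdot(W+z)|\le4\|W+z\|_\theta$. ■

### 4.2 A decomposition whose cost is local

A *scenario* is a triple $(Q,\sigma,h)$ with $Q$ an integer vector, $\sigma\ge0$ and $y+Q=\sigma+\partial h$. Call $\sigma$ the *slack*. The constructions below use only $y$, and scenarios enter only their analysis. Put $\lambda=1200$. By subdividing every edge equally, assume that the vertices at which $y$ is not an integer are at least $16\lambda$ apart.

**Lemma 2.** *There are absolute constants $\eta>0$ and $C_1$ such that, for every $R=2^i$ with $i\in\mathbb Z$, one can compute a flow $f_R$ and vectors $e_R$ and $\beta_R\ge0$ with these properties. The vector $y-\partial f_R-e_R-\beta_R$ is integer, and $\beta_R(B(x,R/2))\le1/200$ for all $x$. For every scenario and every set $U$ such that $\sigma(B(x,C_1R))<\eta$ for all $x\in U$,*
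$$f_R(U)+R\,|e_R|(U)\lesssim h(U^{C_1R}).$$

If $R<8\lambda$, take $f_R=0$. Put each fractional part of $y$ in $\beta_R$ if it is at most $1/200$. Otherwise let $e_R(x)$ be $y_x$ minus a nearest integer. Since $y_x\equiv\sigma_x+\partial h(x)$ modulo one, $|e_R(x)|\lesssim h(\{x\})$ whenever $\sigma_x<\eta$.

Sections 4.3–4.6 prove the lemma for $R\ge8\lambda$. There, "near $U$" means within $O(R)$ of $U$. Only finitely many such enlargements occur, and $C_1$ is chosen to cover them all. Thus every ball of radius $O(R)$ centered near $U$ has slack below $\eta$. Write $\bar h=h(U^{C_1R})$.

### 4.3 Growing and closing nodes

We maintain an integer vector $A$, and write $z=y-A$ and $W=A+Q$, so that $W+z=\sigma+\partial h$. We also maintain *nodes*. A node is a connected set of vertices with a root and a scale, and it is either *active* or *closed*. A new node supersedes the older nodes that it contains. Let $d'$ be distance after contracting every closed node formed so far. Let $d^*$ be distance after contracting the active nodes as well.

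Initially $A$ rounds $y$ to nearest integers, and each vertex with $|z_x|>1/36$ is an active node of scale $1$. Stages are run at $t=2,3,4,6,9,\dots$, each followed by $t^+=\lfloor3t/2\rfloor$, as long as $2\lambda t\le R$. Nodes formed at stage $t$ have scale $t$, so earlier nodes have scale at most $3t/4$. Within a stage, balls and Lipschitz conditions refer to $d^*$ at the start of the stage.

1. Call a vertex $p$ of the contracted graph *suspect* if it is more than $7t$ from every active node and $\phi\cdot z>t/144$ for some 1-Lipschitz $\phi$ with $|\phi|\le\chi_{p,2t}$. Choose a maximal set of suspects more than $7t$ apart, called *seeds*. The root of a seed is the vertex itself, or the root of the closed node that it represents. Seeds and active nodes are the *members* of the stage.

2. Buy edges as in §4.4. This makes some members *grounded*.

3. Give each member its ball of radius $20t$. Consider an ungrounded active node $a$ whose ball neither meets nor is adjacent to another member's ball. For an integer $s$, let $m(s)$ be the maximum of $\phi\cdot z$ over 1-Lipschitz $\phi$ that are constant on $B(a,s)$ and satisfy $|\phi|\le(10t-\max\{s,d^*(a,\cdot)\})_+$. If an integer change in $A$ at the root of $a$ makes $m(0)\le t/144$, make that change. Then choose $s\in[t,10t]$ minimizing $m(s)+s/144$, and declare $B(a,s)$ a closed node with the same root. If there is no such change, $a$ *fails*.

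4. The connected components of the union of the remaining members' balls are the new active nodes. Each takes the root of one of its members.

Since $m$ is nonincreasing, the radius chosen in item 3 is at most $2t$.

**Lemma 3.** *At the start of stage $t$, and with $t$ replaced by $t^+$ after the last stage, $|\phi\cdot z|\le r/36$ whenever $r\le t$ and $\phi$ vanishes on the active nodes, is 1-Lipschitz for $d'$, and satisfies $|\phi|\le(r-d'(p,\cdot))_+$.*

**Proof.** This holds initially. Consider such a $\phi$ after stage $t$, with $r\le t^+$. By scaling, we may assume $r\ge1$.

Suppose the open ball of radius $r$ about $p$ meets a newly closed node $B(a,s)$. Then $|\phi|$ is bounded by the cone of integer radius $r'=\lceil2r\rceil\le3r$ about that node. Add $\pm\phi$ to a maximizer for $m(s+r')$. The two functions vary on disjoint sets of edges, so the sum is admissible for $m(s)$. By the choice of $s$, $|\phi\cdot z|\le m(s)-m(s+r')\le r'/144$.

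Otherwise the ball is unchanged by the stage, and induction covers $r\le t$. Let $r>t$. If $p$ is within $7t$ of a member that was not closed, then $\phi=0$. If $p$ is within $7t$ of a member that was closed, then $\phi$ is admissible for its $m(0)$. In the remaining case, $p$ is not suspect. In every case $|\phi\cdot z|\le t/144$. ■

Let $h^*$ count flow only on edges not yet contracted in $d^*$. Suppose $\phi$ is $O(1)$-Lipschitz for $d^*$, has size $O(t)$, and vanishes on the active nodes. Apply Lemmas 3 and 1(b) with price a small constant times $|\phi|$. This gives
$$|\phi\cdot W|+|\phi\cdot z|\lesssim h^*(\operatorname{supp}\phi)+|\phi|\cdot\sigma. \tag{1}$$

Two consequences hold when $\eta$ is small. First, if the $2t$-ball of a seed has slack below $\eta$, then (1) shows that $h^*\gtrsim t$ on that ball.

Second, if the $11t$-ball of a failing node $a$ has slack below $\eta$, then $h^*\gtrsim t$ on that ball. To see this, take $\theta=\min\{t/9,\ d^*(a,\cdot),\ (11t-d^*(a,\cdot))_+\}$. By (1), $\|W\|_\theta\lesssim h^*+\eta t$. If $\|W\|_\theta\ge t/9$, the claim follows. Otherwise, in an optimal integer transport, each discarded unit either lies outside $B(a,10t)$ or can be moved to $a$ for its price. After a suitable integer change at the root, we then have $m(0)\lesssim h^*+\eta t$. Failure forces $h^*\gtrsim t$.

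An edge touching the $21t$-ball of a member that is not closed at stage $t$ is contracted by the end of the next stage, if there is one. So each edge is counted in $h^*$ on such balls in at most two stages.

### 4.4 Buying edges

Contraction hides real distance, and we compensate by buying a set $T$ of edges. Let $d_T$ be distance in $X$ when edges of $T$ have length zero. A vertex is *grounded* if its component in $T$ has diameter at least $4R$, measured in $X$. The *ground* is the set of grounded vertices. A node or member is grounded if its root is. Its *anchor* is then the whole ground; otherwise its anchor is the component of its root.

Each member that is ungrounded at the start of stage $t$ is issued a *token* of value $t$, placed at its root. An ungrounded component keeps only its largest token, and a grounded component keeps none. So an ungrounded component holds a token at least as large as the scale of every node rooted in it.

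Apply the following rules until none applies, always giving (P0) priority.

**(P0)** If a simple path avoids the ground, has at most $R$ edges outside $T$, and reaches distance $4R$ from its start, buy it up to that point.

When (P0) does not apply, we have:

> (S) A path that avoids the ground and has at most $R$ edges outside $T$ stays within $4R$ of its start.

**(P1)** Suppose a vertex $x$ within $d^*$-distance $60t$ of a member $a$ is more than $\lambda t$ from the anchor of $a$ in $d_T$. Make the following purchase.

Inductively, every vertex of a node of scale $s$ is within $\lambda s$ of that node's anchor in $d_T$. Follow a $d^*$-geodesic from $a$ to $x$, and replace the passage through each node by shortest $d_T$-paths to and from its anchor. Discard the part before the last visit to the anchor of $a$. Between two visits to the same anchor, travel inside it. Stop on reaching the ground, or on reaching ungrounded anchors whose tokens total at least $t/10$.

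If neither event occurred, the $d_T$-length of the walk would be at most $0.75\lambda t+60t+0.2\lambda t=\lambda t$, a contradiction. So the walk stops, with length at most $2\lambda t$. Buy it. This destroys tokens worth at least $t/10$: either those collected along the walk, or the token of $a$ if $a$ becomes grounded.

**(P2)** If the component of an ungrounded member is within $\lambda t$, in $d_T$, of the ground or of another member's component, buy a shortest such path. This destroys a token of value $t$.

At the end of these purchases, three facts hold:

- Every vertex within $d^*$-distance $60t$ of a member is within $\lambda t$ of its anchor in $d_T$.
- Members within $60t$ of each other have the same anchor.
- By (S), the $60t$-ball of an ungrounded member lies within $4R$ of its root in $X$.

In particular, closed nodes and ungrounded active nodes have diameter at most $12R$ in $X$. After the last stage, add to the ground the components of all ungrounded active nodes. Each of these holds a token of value $\gtrsim R$.

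**Lemma 4.** *The total value of the tokens issued near $U$, and the number of edges of $T$ near $U$, are $\lesssim\bar h$.*

**Proof.** By (S), a purchase under (P1) or (P2) lies within $O(R)$ of the tokens it destroys, and its cost is $\lesssim$ their value. A purchase under (P0) costs at most $R$ and grounds at least $3R$ nearby edges bought under (P1) or (P2). So it suffices to bound the tokens.

If an active node arose from two or more members, its token $t^+$ is at most $3/4$ of the sum of their tokens. Call all other tokens *primary*. The tokens issued inside an ungrounded node therefore total at most four times the primary ones. Primary tokens are of the following kinds.

- An initial node $x$ has $h(\{x\})\ge1/36-\eta$.
- A node grown from a single failing node, or a seed whose $2t$-ball has diameter at most $30R$ in $X$, is paid for by $h^*$ as in §4.3. The balls used in one stage are disjoint, and each edge is used in at most two stages.
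- A node grown from a single seed has a token at most $1.5$ times the seed's.

It remains to pay for seeds whose $2t$-balls have diameter above $30R$. A node formed from $k$ members is crossed by a simple path of at most $41kt$ edges in the contracted graph, and this path crosses each older node at most once. By induction, the diameter of a closed node in $X$ is $\lesssim$ the value of the tokens issued inside it.

The ball of a remaining seed contains a path that travels $14R$ from the root using at most $2t$ uncontracted edges. So it contains nearby closed nodes whose tokens total $\gtrsim R\ge t$. Those tokens have already been bounded, because a closed node is too small to contain such a seed's ball. The closed nodes now join a grounded node, which never closes, so they are charged in this way only once. ■

### 4.5 Undoing the contractions

**Lemma 5.** *Let $\phi$ be 1-Lipschitz for $d_T$, zero on the ground, supported near $U$, and bounded by $R$. For the final $z$ and $W$,*
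$$|\phi\cdot z|+|\phi\cdot W|\lesssim\bar h+|\phi|\cdot\sigma.$$

**Proof.** The function $\phi$ is constant on each anchor. Write $c(a)$ for its value on the anchor of a node $a$. We flatten $\phi$ stage by stage, starting from $\phi^\circ=\phi$. At stage $t$, for each $x$ within $d^*$-distance $t$ of a new node, let $a$ be the nearest new node. Replace $\phi^\circ(x)$ by the closest point of the interval $c(a)\pm2\lambda d^*(x,a)$.

New nodes whose neighborhoods touch have the same anchor. On these neighborhoods $|\phi-c(a)|\le\lambda t$, and the new value lies between the old value and $c(a)$. So $|\phi^\circ-\phi|\le\lambda t$ throughout, and nothing changes at distance $t$. Therefore $\phi^\circ$ remains $2\lambda$-Lipschitz for the current $d^*$ and equals $c(a)$ on every active node $a$.

Let $\psi_t$ be the decrease in $\phi^\circ$ at stage $t$. It is $4\lambda$-Lipschitz, has size at most $2\lambda t$, and vanishes on the nodes active at the start of the stage. The vector $z$ changes only at roots of active nodes, where $\phi^\circ=\phi$. Hence
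$$\phi\cdot z=\phi^\circ_{\rm last}\cdot z+\sum_t\psi_t\cdot z_t,$$
where $z_t$ is the vector during stage $t$.

If $c(a)\ne0$, then $a$ is ungrounded and near $U$. If $c(a)=0$, flattening only decreases $|\phi^\circ|$. So all these functions are supported near $U$.

Near a newly closed node, $\psi_t/(4\lambda)$ is admissible for $m(0)$, so its contribution is $\lesssim t$, the value of a token. Apply (1) to the rest of each $\psi_t$. Apply it also to $\phi^\circ_{\rm last}$, which vanishes on the final active nodes. The $h^*$ terms sum to $\lesssim\bar h$.

For the slack terms, flattening toward $0$ decreases $|\phi^\circ|$ by exactly $|\psi_t|$. Flattening toward $c(a)\ne0$ changes it by $O(t)$ on a set with slack below $\eta$. So the slack terms total at most $|\phi|\cdot\sigma$ plus a constant times the nearby tokens. Lemma 4 now bounds $\phi\cdot z$, and $W=\sigma+\partial h-z$ bounds $\phi\cdot W$. ■

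### 4.6 Completing the proof of Lemma 2

Let $u$ be $d_T$-distance to the ground, and let $d^\circ$ be $d_T$-distance along paths that avoid the ground. Put $R_1=R/32$ and
$$\theta_U=\min\{u,\ (2R_1-d^\circ(\cdot,U))_+\},$$
with value zero on the ground. By (S), $\theta_U$ is supported near $U$.

Apply Lemma 1(a) in the space $d^\circ$. Its balls have radius at most $R$, so (S) shows that each has slack below $\eta$. The resulting $\phi$ satisfies $\phi\cdot\sigma\le4.5\eta|\phi\cdot W|$. For small $\eta$, Lemma 5 gives
$$\|W\|_{\theta_U}\lesssim\bar h. \tag{2}$$

Contract the components of $T$, and maximize $-\pi\cdot z$ over 1-Lipschitz $\pi$ with $0\le\pi\le R_1$ and $\pi=0$ on the ground. Duality provides a flow $f$ and vectors $p,q\ge0$ with $z=\partial f+p-q$ off the ground. Moreover, $\pi$ rises by one along every edge carrying $f$, is zero where $p>0$, and is $R_1$ where $q>0$.

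Put $\psi=(\pi-d^\circ(\cdot,U)/2)_+$, with value zero on the ground. It never decreases along $f$, and it rises by at least one along edges of $f$ that enter $U$. Hence the flow entering $U$, plus $R_1q(U)$, is at most
$$-\psi\cdot z=\psi\cdot(W-\sigma-\partial h)\lesssim\bar h \tag{3}$$
by (2). The same holds for every set near $U$.

Place $p$ and $q$ at representative vertices of $X$. Call $x$ *crowded* if $p(B(x,R))>1/200$, and let $\beta_R$ be $p$ restricted to the other vertices. This has the required bound on balls. Send crowded mass to the ground or put it in $e_R$, at a cost $\lesssim\min(u,R_1)$ per unit.

To bound that cost, let $U'$ be the union of the $R$-balls about crowded points near $U$, and let $Z=\sum_{U'}\min(u,R_1)\,p$. Let $k$ be the size of a maximal $30R$-separated set of those points. Test $p=z-\partial f+q$ against $\min(\theta_{U'},R_1)$. Lemma 5 and (3) give $Z\lesssim\bar h+\eta Rk$.

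Each of the $k$ balls either contributes at least $R_1/200$ to $Z$ or lies within $5R$ of the ground. Near every grounded vertex there are $R$ edges of $T$ or a token of value $\gtrsim R$. So Lemma 4 gives $Rk\lesssim Z+\bar h$. For small $\eta$, it follows that $Z\lesssim\bar h$.

Finally, put $-q$ in $e_R$. Route what remains along $T$, collecting the total of each grounded component at one vertex and adding it to $e_R$. Reduce these totals and the flows on $T$ modulo one. By Lemma 4 their cost on $U$ is $\lesssim\bar h$. This proves Lemma 2. ■

## 5 Combining distance scales without knowing the scenario

### 5.1 A cost that is a sum over vertices

Fix a large constant $\Lambda\ge1000C_1$. Let $\mathcal T$ consist of the functions $\theta/\Lambda$, where $\theta$ is an integer-valued price bounded by $\operatorname{diam}(X)$. A scenario with $\sigma(X)\ge1$ defines
$$\theta_\sigma(x)=\min\{r:\sigma(B(x,r))\ge\eta\},\qquad\tau_\sigma=\theta_\sigma/\Lambda\in\mathcal T.$$
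For $\tau\in\mathcal T$, put
$$b(\tau)=\sum_x\ \sum_{R:\ 40\tau(x)\le R<160\tau(x)}\big\{f_R(\{x\})+R|e_R(x)|\big\}.$$

**Lemma 6.** *(a) For every such scenario, $b(\tau_\sigma)\lesssim|h|$.*

*(b) For every $\tau\in\mathcal T$, one can compute an integer vector $A$ and a vector $\beta\ge0$ with $\|y-A-\beta\|_\tau\lesssim b(\tau)$ and $\beta(B(x,10\tau(x)))\le1/100$ for all $x$.*

**Proof.** For (a), apply Lemma 2 to $U_R=\{x:40\tau_\sigma(x)\le R<160\tau_\sigma(x)\}$. On $U_R^{C_1R}$, the function $\theta_\sigma$ is comparable to $\Lambda R$. So each edge is counted for $O(1)$ values of $R$.

For (b), draw $\xi\in[1,2]$ with $\log\xi$ uniform. Where $\tau(x)>0$, let $R(x)$ be the power of two in $[40\xi\tau(x),80\xi\tau(x))$. At $x$, use $e_{R(x)}$ and $\beta_{R(x)}$. Keep $f_R$ on edges whose two ends have scale $R$, and discard the flow on other edges at their ends. Where $\tau=0$, discard $y$ at no cost.

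An edge at $x$ is cut with probability $\lesssim1/\tau(x)$, so the expected cost is $\lesssim b(\tau)$. Try all distinct outcomes and keep the best. A ball $B(x,10\tau(x))$ meets at most two scales, both at least $20\tau(x)$, which gives the bound on $\beta$. ■

### 5.2 Choosing a sequence of prices

A *phased construction* receives prices $0=\tau_0\le\tau_1\le\dots\le\tau_m$ in $\mathcal T$, followed by the constant price $\tau_{m+1}=\operatorname{diam}(X)$. It incurs costs $c_k(x)\ge0$ in phase $k$. We require that $\sum_xc_k(x)\le\kappa_k$, where
$$\kappa_k\lesssim b(\tau_k)+\sum_{i<k}\kappa_i. \tag{4}$$
Here $b(\tau_{m+1})$ stands for a fixed polynomial in $|X|$.

Phase $k$ is *paid at $x$* by a price $\tau$ if $\tau(x)>\tau_{k-1}(x)$. Let $c(\tau)$ be the sum of the costs $c_k(x)$ that are paid.

**Lemma 7.** *For any polynomial-time phased construction, one can sample the prices in polynomial time so that $Ec(\tau)\lesssim b(\tau)+\varepsilon$ for all $\tau\in\mathcal T$.*

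**Proof.** Represent $\tau$ by the indicators $q(x,s)=1\{\Lambda\tau(x)>s\}$. Both $b$ and $c$ are linear in these. The indicators lie in the polytope defined by $0\le q\le1$, by $q(x,\operatorname{diam}X)=0$, and by $q(x,s+1)\le q(x',s)$ whenever $d(x,x')\le1$.

For any $q$ in the polytope and $0<p<1$, the function $\tau^p(x)=\#\{s\ge0:q(x,s)>p\}/\Lambda$ belongs to $\mathcal T$, and $\int_0^1b(\tau^p)\,dp=b(q)$. Let $\Gamma$ be a large constant. For $k\le m$, choose $\tau_k=\tau^p$ to minimize $b$ over $p\in[\Gamma^{-k},\Gamma^{1-k})$. Then $\sum_{k\le m}\Gamma^{-k}b(\tau_k)\le b(q)$ and $c(q)\le\sum_k\Gamma^{2-k}\kappa_k$. By (4), if $\Gamma$ is large and $m$ is a suitable multiple of $\log(|X|/\varepsilon)$, then $c(q)\le Cb(q)+\varepsilon$.

Now run projected gradient ascent over the polytope. In each round, respond to the current $q$ in this way, and use the linear payoff $c-Cb$. For payoffs of norm at most $L$ on a convex set of diameter $\Delta$, the average regret after $J$ rounds is $O(L\Delta/\sqrt J)$ (Zinkevich 2003). Here $L$ and $\Delta$ are polynomially bounded. After polynomially many rounds, the average payoff at every point of the polytope is therefore at most $2\varepsilon$. Use the prices from a uniformly chosen round. ■

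## 6 Rounding

Subtracting integers, assume $0\le y<1$. Attach to $X$ a path as long as its diameter, and add to $Q$ one unit of supply at the far end. That unit is never needed, so the values of $D$ in Proposition 2 are unchanged, and now $\sigma(X)\ge1$.

We first round to multiples of $1/K$, where $K$ is a constant power of two with $K\eta\ge10^6$. We then remove the remaining $\log_2K$ binary digits one at a time. In each analysis, fix an optimal scenario and write $\theta=\theta_\sigma$ and $\tau=\tau_\sigma$.

### 6.1 A plan of arcs

An *end* is a quantity of positive or negative mass at a vertex. Ends may be split. Initially there is a positive end of mass $y_x$ at each $x$. Each phase creates some integer ends and joins some positive ends to negative ends, forming *arcs*. Ends not yet joined *remain*.

In phase $k$, take $(A_k,\beta_k)$ from Lemma 6(b) for the price $\tau_k$. In the last phase, take $\beta_{m+1}=0$ and let $A_{m+1}$ be a zero-one vector with the same sum as $y$. Write $A^k=Z_1+\dots+Z_k$, with $A^0=0$ and $\beta_0=0$.

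1. Find an optimal integer transport for $\|A_k-A^{k-1}\|_{\tau_{k-1}}$. Let $Z_k$ be its discarded part, and create ends with signed masses $-Z_k$.

2. Transport the remaining ends, together with an extra demand $\beta_k$, optimally at price $\tau_k$. Positive ends sent to negative ends form arcs. Positive ends sent to $\beta_k$ are *free* in this phase, and discarded ends are *held* in this phase. Free and held ends stay where they are and remain for the next phase.

In the last phase the masses balance, and all remaining ends are joined.

An arc between $x$ and $x'$ formed in phase $k$ has *span* $\ell=d(x,x')+\tau_{k-1}(x)+\tau_{k-1}(x')$. Let $c_k(x)$ be the sum of $\tau_{k-1}(x)|Z_k(x)|$, $\tau_k(x)$ times the mass held at $x$, and mass times span for the new arcs with an end at $x$.

To verify (4), let $\kappa_k$ include these costs and the values of both transports. We have
$$A_k-A^{k-1}+\beta_k-\beta_{k-1}=(y-A^{k-1}-\beta_{k-1})-(y-A_k-\beta_k).$$
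The vector $\beta_k-\beta_{k-1}$ is $\tau_{k-1}$-thin, so Lemma 1(b) bounds the first transport as required. The second costs at most $\|y-A_k-\beta_k\|_{\tau_k}$, plus the first transport, plus the total mass times length of earlier arcs. The negative end of a new arc was either just created or held in phase $k-1$, which pays for the rest of its span. So (4) holds. Choose the prices by Lemma 7.

Free mass moves at most about $2\tau_k$ in the second transport. Hence the mass free in phase $k$ within any ball $B(x,5\tau_k(x))$ is at most $1/100$.

### 6.2 Matching the free ends to the slack

Let $k(x)$ be the first index with $\tau_{k(x)}(x)\ge\tau(x)$. The phases paid at $x$ are those up to $k(x)$. Call an end *counted* if it is initial or was created in a phase paid at its vertex. Call phase $k$ *critical at $x$* if $1\le k\le k(x)$ and $\tau_k(x)\ge\tau(x)/2$.

Let $\Phi$ consist of the counted ends, at vertices with $\tau>0$, that were present and free in every critical phase. Any other counted end that remains after phase $k(x)$ has paid at least $\tau(x)/2$ per unit mass in $c(\tau)$. Indeed, if $\tau(x)>0$, it was held in a critical phase or created after one.

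The vector $\Phi$ is thin. On a ball $B(x,\tau(x))$ with $\tau(x)>0$, the smallest value of $k(\cdot)$ is critical at every vertex of the ball. So the ball has $\Phi$-mass at most $1/100$.

The counted ends sum to $y-A$ for an integer vector $A$. If an arc's phase is paid at both ends, its span pays for transport between them. If the phase is paid at one end $x$ only, then $\tau(x)\le\ell$, so its span pays for discarding that end. Hence $\|y-A-\Phi\|_\tau\lesssim c(\tau)$.

Now $(A+Q)+(\Phi-\sigma)=\partial h-(y-A-\Phi)$, and $\Phi-\sigma$ is $(\tau/9)$-thin. Lemma 1(b) bounds $\|A+Q\|_\tau$, and therefore
$$\|\Phi-\sigma\|_\tau\lesssim c(\tau)+|h|.$$
Take an optimal transport for this norm, and move the transported slack onto the corresponding ends. Call these *slack ends*. Slack at $x$ moves at most $3\tau(x)$. We obtain a new scenario $(Q,\sigma',h')$ with the following properties:

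- $|h'|\lesssim c(\tau)+|h|$;
- $\sigma'$ dominates the slack ends;
- $\sigma'(B(x,2\theta(x)))\ge\eta$ for every $x$.

The rest of $\Phi$ has total price $\lesssim c(\tau)+|h|$.

Put $M=200$, $H=2\Lambda M^2$ and $r_j=M^jr_0$. Choose $r_0>0$ so small that terms of order $r_0$, summed over all masses and vertices, total at most $\varepsilon$. An initial end is *alive* from level $0$. An end created at $x$ in phase $k$ is alive from the first level $j\ge0$ with $r_j\ge H\tau_{k-1}(x)$. Both ends of an arc are alive through the first level $j\ge 0$ with $r_j\ge H\ell$, at which the arc *exits*.

Call $x$ *supplied* at level $j$ if $2\theta(x)\le r_{j-2}$, and *tight* otherwise. An end that is alive and tight at some level is counted, by the choice of $H$. The sum of $r_j$ over such levels is $\lesssim\min\{\tau(x),\ell+r_0\}$. Therefore
$$\sum_jr_j\,\{\text{mass of non-slack ends alive and tight at level }j\}\lesssim c(\tau)+|h|+\varepsilon. \tag{5}$$

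### 6.3 A network for the first rounding

In this subsection and the next, multiply all masses by $K$. Each ball $B(x,2\theta(x))$ then contains slack at least $10^6$.

**Positive cells.** Starting from singletons, build nested partitions of $X$ into cells with centers. At level $j$, the *mass* of a cell is that of its positive ends alive at level $j$. A center from the previous level is *heavy* if the cells centered within $r_j$ of it, called its *core*, have mass at least $8$. Choose a maximal set of heavy centers more than $10r_j$ apart. Every cell centered within $11r_j$ of a chosen center joins the nearest one, forming a *heavy cell*. The other cells are unchanged and are *light*.

Level $j$ cells have radius at most $12r_j$, and each heavy cell contains its core. The light cells meeting any ball of radius $r_j/4$ have total mass below $8$, since otherwise one of their centers would be heavy.

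**Negative clusters.** Each negative end starts at its own vertex when it becomes alive. At level $j$, repeatedly choose an unassigned position with probability proportional to its alive mass, and move to it all unassigned mass within $r_j$. The resulting *clusters* are more than $r_j$ apart, and each end is within $2r_j$ of its vertex.

In each draw, the expected mass moved from $x$ to $x'$ equals the expected mass moved from $x'$ to $x$. So clustering preserves the expected mass at every position.

**The flow.** Send the mass of each arc up through the cells containing its positive end, across at its exit level, and down through the clusters containing its negative end. Created ends are integer supplies and demands. The initial ends enter the level $0$ cells from a common source, through an entry edge carrying $Ky_x$ for each $x$. Collect all exits into a cluster at an auxiliary node, joined to that cluster by one edge.

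At each level, cancel cycles among exit edges with fractional flow until those edges form a forest. Assign each fractional exit edge to one of its endpoints, with at most one edge per endpoint.

By integrality of the flow polytope, we can sample an integer flow that rounds every edge up or down and preserves its mean. Let $Ky'$ be the flow on the entry edges. Then $Ey'=y$, the sum is preserved, and $0\le y'\le1$, with $y'_x=0$ where $y_x=0$.

### 6.4 The error of the first rounding

**Lemma 8.** *$E\,D(y'+Q)\lesssim D(y+Q)+\varepsilon$.*

**Proof.** Continue to measure mass in units of $1/K$. For a nonnegative 1-Lipschitz $\phi$,
$$-\phi\cdot(y'+Q)\le|h'|+\phi\cdot(y-y')-\phi\cdot\sigma'. \tag{6}$$
Give a level $j$ cell or cluster at position $p$ the potential $\Psi=(\phi(p)-40r_j)_+$. Give the auxiliary node of a cluster $w$ the potential $(\Psi(w)-15r_j)_+$.

For a cell $v$, let $\gamma(v)=\Psi(v)-\Psi(\text{parent of }v)$. Then
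$$\min\{\Psi(v),28r_{j+1}\}\le\gamma(v)\le\min\{\Psi(v),51r_{j+1}\}.$$
By telescoping, $\phi\cdot\sigma'\ge\sum_v\gamma(v)\sigma'(v)$. We call this sum the *credit*.

Let $\zeta$ be the original flow minus the rounded flow. Up to a term of order $r_0$, the quantity $\phi\cdot(y-y')$ is the sum over edges of $\zeta$ times the drop in potential. An exit joins positions at most $15r_j$ apart. So its drop is nonnegative and at most $\min\{\Psi(v),30r_j\}\le\gamma(v)$, where $v$ is its cell. Group the terms as follows.

- A cell $v$ receives its upward edge and its assigned exit. It costs at most $\gamma(v)\min\{2,\operatorname{mass}(v)\}$.
- A cluster $w$ receives the edge from its parent, its auxiliary edge and its assigned exit. It costs at most $100r_{j+1}L(w)$. Here $L(w)\le3$ does not depend on $\phi$, and its expectation given the clustering is at most $5\operatorname{mass}(w)$. The cost is zero unless $\phi(w)\ge r_j$.

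Level $0$ terms are negligible by the choice of $r_0$.

*Clusters at tight positions.* Fix $x$, and let $j_0$ be the last level with $8r_{j_0}\le2\theta(x)$. For $j\le j_0$, all mass in a cluster at $x$ comes from vertices that are tight at level $j$, so (5) pays for it. The vertex $x$ is tight for at most three more levels. At those levels, its expected mass is at most its expected mass at level $j_0$, plus the mass that has since become alive at $x$. So (5) bounds the expected cost of all clusters at tight positions, uniformly in $\phi$.

*Cells.* In a light cell, pay for slack ends from that cell's own credit, and pay for tight non-slack ends by (5). The supplied non-slack ends are left over.

Consider a heavy cell with no supplied end in its core. Either it has tight non-slack mass at least $4$, and (5) pays for it, or it has slack at least $4$, and half of its own credit pays for it. Heavy cells with a supplied end in the core are left over.

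*Leftover costs.* At level $j$, these are represented by three families of supplied vertices:

1. positions of supplied clusters with nonzero cost;
2. one supplied vertex in the core of each leftover heavy cell with $\gamma>0$;
3. a maximal $(r_j/4)$-separated set of supplied vertices in light cells with $\gamma>0$, each accounting for mass below $8$.

Each family is $(r_j/4)$-separated. Each of its vertices $x$ has $\phi(x)\ge r_j$ and accounts for cost at most $408r_{j+1}$.

Consider the level $j-1$ cells meeting $B(x,r_{j-2})$. They contain slack at least $10^6$, and each has $\gamma\ge r_j/2$. Different vertices of one family use different cells. The heavy cells have spent at most half their credit, and the light cells have together spent less than $8$ units of slack. The unspent credit is therefore at least $(10^6-8)r_j/4$. This exceeds $3\cdot408r_{j+1}$, so it pays for all three families.

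Taking the maximum over $\phi$ in (6) gives $E\,D(y'+Q)\lesssim Ec(\tau)+|h|+\varepsilon$. Lemmas 7 and 6(a) complete the proof. ■

### 6.5 Rounding half-integers

**Lemma 9.** *Proposition 2 holds when $2y$ is an integer vector.*

**Proof.** Call the vertices where $y$ is not an integer *atoms*. We pair the atoms, and in each pair we round one atom up and the other down according to a fair coin. Phase $k$ has two parts.

1. Go through pairs $x,x'$ in increasing order of distance. Pair them if both are unpaired and
$$d(x,x')\le\min\big\{\tau_k(x),\ \tau_k(x'),\ \Lambda(\tau_{k-1}(x)+\tau_{k-1}(x'))\big\}.$$
2. Find a minimum cost matching of the remaining atoms, in which an atom $x$ may be held for the next phase at cost $\tau_k(x)$.

The last phase pairs all atoms. A pair formed in phase $k$ has length at most $3\tau_k$ at either end. Let $c_k(x)$ be the length of the new pair containing $x$, or $\tau_k(x)$ if $x$ is held.

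The first part costs at most $\Lambda$ times the previous holding costs. For the second part, Lemmas 6(b) and 1(b) give an integer vector $A$ with $\|2(y-A)\|_{\tau_k}\lesssim b(\tau_k)$. Take an integer optimal transport and add the pairs already formed. Modulo two, this gives paths joining each remaining atom to another such atom or to a discard. So (4) holds, and we choose the prices by Lemma 7.

Take an optimal scenario with $2\sigma$ integer. Then $\theta(x)$ is the distance from $x$ to the nearest vertex with slack, and that vertex has slack at least $1/2$. If a pair's phase is paid at either end, transport its rounding error along the pair, at a cost covered by $c(\tau)$.

Every atom $x$ in another pair either has $\theta(x)=0$ or was held in phase $k(x)$. So it has paid $\tau(x)=\theta(x)/\Lambda$. Assign each such atom to its nearest slack vertex, and order the atoms assigned to one vertex by the time they were paired.

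Let $x,x'$ be consecutive in this order. Suppose $x$ was paired in phase $k$, and put $s=\theta(x)+\theta(x')\ge d(x,x')$. We bound the length of the pair containing $x$.

- If $\tau_k(x)\le2s$, the length is at most $6s$.
- Otherwise $\tau_k(x')\ge\tau_k(x)/2\ge s$. If phase $k$ is paid at $x'$, then $x'$ was held in that phase and paid $\tau_k(x')$, which is at least a sixth of the length.
- In the remaining case, phase $k$ is unpaid at both $x$ and $x'$. They were then eligible to be paired in the first part of phase $k$, so the length is at most $s$.

Thus, for every atom except the last at each slack vertex, we can transport the error along its pair, at total cost $\lesssim c(\tau)$. Each last atom loses at most $1/2$ and can draw that amount from its own slack vertex, at distance $\theta(x)$. Hence $D(Y+Q)\lesssim|h|+c(\tau)$. Lemmas 7 and 6(a) finish the proof. ■

**Proof of Proposition 2.** Apply the rounding of §6.3. Then apply Lemma 9 to $Ky'/2$, with $Q$ multiplied by $K/2$. This gives a vector of multiples of $2/K$. Repeat, doubling the unit each time, until the vector is integer.

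Every step preserves the mean and the sum, stays between the original floors and ceilings, and loses a constant factor. There are $1+\log_2K$ steps, and $K$ is an absolute constant. Each construction uses polynomially many shortest path, matching, flow and convex programming computations. Rescaling $\varepsilon$ completes the proof. ■

## 7 Discussion

### 7.1 Summary

For metric distances without fine balance, the worst-case ratio need not grow as comparison groups or controls are added. Proposition 2 is used twice. First it replaces each pool by integer pools, for which a linear program is an adequate relaxation. Then it turns the fractional solution into centers that suit all of those pools at once.

Steps 1–3 apply equally to weighted sums of terms $D(Y-\mu_g)$. For polynomially bounded integer distances and weights, they give a constant factor, up to a polynomially small additive error, for placing $n$ unit capacities to serve many demand distributions. With one distribution, this is uniform capacitated $k$-median in which centers may share a location.

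### 7.2 What is not proved

Proposition 1 does not include the near-fine balance constraints of Karmakar et al. It also requires a metric on all units, such as the unsquared Mahalanobis distance, whereas their bound needs only part of the triangle inequality. The constant has not been optimized and is far too large to compete with their bound for small blocks. Finding a small constant, and an algorithm fast enough for routine use, remain open problems.
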